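\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,enumerate,booktabs,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\S{\boldsymbol{S}}
\def\s{\boldsymbol{s}}
\def\D{\boldsymbol{D}}
\def\bTheta{\boldsymbol{\Theta}}
\def\bDelta{\boldsymbol{\Delta}}
\def\cF{\mathcal{F}}
\def\cL{\mathcal{L}}
\def\cP{\mathcal{P}}
\def\cR{\mathcal{R}}
\def\cU{\mathcal{U}}
\def\cW{\mathcal{W}}
\def\pr{\textsf{P}}
\def\ep{\textsf{E}}
\def\T{{\mathsf{\scriptscriptstyle T}}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title{\Large\bf Hypothesis Testing for Differential Subnetworks\\
under Node-Sharing Dependence:\\ The Role of the Chromatic Number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare two populations of $p$-node networks, with $n$ subjects from each, when the mean difference has one sign and is confined to an unknown set of $k$ nodes. Links are bounded. Those that share a node may be dependent in an unknown way, but each link is independent of the network on the remaining nodes. We show that the smallest detectable difference is then governed by a chromatic number. Suppose the affected nodes form a fixed number of equal modules, and the links between certain pairs of modules shift by a common amount. Let $\chi$ be the chromatic number of the graph of these pairs. For $n$ at least a large multiple of $\log p$, and $\log p\le k\le p^{1/2-\kappa}$ with fixed $\kappa>0$, the minimax detection boundary is
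\[
\frac{\log p}{n}+\left(\frac{\log p}{n\,k^{\gamma}}\right)^{1/2},\qquad \gamma=1-\frac1{\chi-1},
\]
up to constants and a factor $(\log p)^{\gamma/2}$ in the second term. For a bipartite difference, no test improves on the rate $(\log p/n)^{1/2}$ of the maximum statistic. For a non-bipartite difference with $k\ge n^2$, the optimal rate is $\log p/n$. The upper bound comes from a test that uses the dependence among links to shorten the search for the subnetwork. It controls size in finite samples, but is not computationally efficient.
\end{abstract}

\section{Introduction}

A brain connectivity study records one network per subject, and asks whether the mean network differs between two groups. Such studies have few subjects and many links, so power is a central concern. \citet{XiaLi} proposed a global test based on the largest standardized difference over the links. With $p$ nodes and $n$ subjects per group, it detects a difference of order $(\log p/n)^{1/2}$, and this is optimal over sparse alternatives. Two remarks in their article point beyond this result. Differences are believed to involve only a few brain regions, which is more structure than sparsity. Correlations among links might also be used to gain power, although the authors caution that this need not always be so. We ask how much power can be gained when the difference is confined to a few nodes and the correlations are unknown.

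For independent links, the answer is well understood. A scan over node sets detects a dense $k$-node subnetwork whose links shift by an amount of order $\{\log p/(nk)\}^{1/2}$; see \citet{BI} and \citet{ACV} for the Gaussian and random graph versions. \citet{EH} treated general planted subgraphs, and \citet{Ghosh} obtained minimax rates for two-sample tests, again with independent links. In neuroimaging, \citet{Zalesky} and \citet{Chen} search for differential subnetworks and calibrate by permutation. This allows dependence when the two populations have the same distribution under the null, but does not determine the attainable power. Optimal sparse detection under dependence has been studied for known or sparsely parameterized correlations \citep{HallJin,CLX,KG}. We know of no corresponding theory for subnetworks under unknown dependence.

Networks have a characteristic form of dependence. If a region is unusually large or poorly measured in one subject, all of its links are affected together. This is the dissociated dependence of \citet{MS}, which is also the basis of robust inference for dyadic data \citep{Aronow}. We call it node-sharing dependence. It can give the covariance matrix of the links eigenvalues of order $p$, whereas the null distribution in \citet{XiaLi} is derived under bounded eigenvalues. It also creates many node sets that look like differential subnetworks by chance.

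Specifically, we observe independent symmetric matrices $\S_{d,l}\sim\cF_d$ with means $\s_d$, for $l=1,\ldots,n$ and $d=1,2$. We test $H_0:\s_1=\s_2$. The two distributions may differ in other respects. Under the alternative, $\s_1-\s_2$ equals $\delta$ times a nonnegative pattern $\bTheta$ placed on $k$ unknown nodes.

We obtain three results, for bounded links, $n$ at least a large multiple of $\log p$, and $\log p\le k\le p^{1/2-\kappa}$. First, if $\bTheta$ can be properly colored with $r+1$ colors, detection requires $n\delta^2k^{1-1/r}\gtrsim\log p$. For every pattern it also requires $n\delta\gtrsim\log p$. Second, if $\bTheta$ is far from being $r$-colorable, a test that knows neither $\bTheta$ nor the dependence succeeds under these conditions, with $k/\log p$ in place of $k$. Third, the two results together give the detection boundary for modular patterns, up to the logarithmic factor in the abstract. Patterns that are equally hard under independence thus separate into infinitely many classes. A difference between two modules gains nothing in rate from its size. A difference among three mutually connected modules gains a factor $k^{1/4}$, up to logarithms, until it reaches $\log p/n$. At that point the number of subjects needed is of order $\delta^{-1}\log p$, rather than $\delta^{-2}\log p$.

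The main idea is that a node set can be noisy only by leaving a visible trace in the data. The proof of this fact adapts the minimax, sampling and thresholding argument used for hard-core sets and dense models \citep{Imp,RTTV}. Covering a set by a few larger sets with short descriptions is in the spirit of the container method \citep{KWin}. We also use the exponentiated gradient method of \citet{KWar}, and the approach to concentration through Stein's method \citep{Chatterjee}. The lower bounds use the classical second moment method, with a new least favorable dependence.

We write $[p]=\{1,\ldots,p\}$, and $1_L$ for the indicator vector of $L\subset[p]$. For $w\in\RR^p$, let $w(L)=\sum_{j\in L}w_j$. Inequalities between vectors are entrywise. We set $\D_l=\S_{1,l}-\S_{2,l}$ and $\bDelta=\s_1-\s_2$, and write $D_{l,i}\in\RR^p$ for the $i$th row of $\D_l$.

Section \ref{cond.sec} gives the conditions and examples. Section \ref{lower.sec} states the lower bounds. Section \ref{power.sec} constructs the test and derives the detection boundary. Section \ref{proof.sec} contains the lemmas and all proofs.

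\section{Dependence Conditions and Examples}\label{cond.sec}

\subsection{Dependence conditions}

We impose the following on $\S\sim\cF_d$, for $d=1,2$.
\begin{enumerate}[(C1)]
\item (Bounded links). The matrix $\S$ is symmetric, with zero diagonal and entries in $[0,1]$.
\item (Node-sharing dependence). For all $i<j$, the link $S_{i,j}$ is independent of the collection $\{S_{u,v}:u,v\notin\{i,j\}\}$.
\end{enumerate}
No exchangeability of nodes is assumed, and the mean matrices are unrestricted. Because the groups are independent, $\D_l$ also satisfies (C2).

\subsection{Network data with node effects}

Suppose each subject has independent node variables $\xi_1,\ldots,\xi_p$ and independent link variables $e_{i,j}$, and that $S_{i,j}=f_{d,i,j}(\xi_i,\xi_j,e_{i,j})\in[0,1]$. Then (C1) and (C2) hold for any functions $f_{d,i,j}$, and for node variables of any dimension. Examples include binary networks with subject-specific degree effects, latent positions or community labels. A random factor common to all links of a subject is excluded. Theorem \ref{lower.thm} shows that some such restriction is needed for any gain in rate.

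\subsection{Patterns of difference}\label{pattern.sec}

A \emph{pattern} is a symmetric $k\times k$ matrix $\bTheta$ with zero diagonal and entries in $[0,1]$. It is \emph{$r$-colorable} if $[k]$ can be split into $r$ sets, possibly empty, within each of which $\bTheta$ vanishes. It is \emph{$(r,\epsilon)$-robust} if every split of $[k]$ into $r$ sets includes a set $U$ with
\[
1_U^\T\bTheta 1_U\ge\epsilon k^2 .
\]

Our main example is the \emph{modular pattern} of a graph $G$ with $g$ vertices and chromatic number $\chi\ge2$. Each vertex is replaced by a module of $k/g$ nodes. We set $\Theta_{u,v}=1$ if the modules of $u$ and $v$ are adjacent in $G$, and $\Theta_{u,v}=0$ otherwise. This pattern is $\chi$-colorable. It is also $(r,(gr)^{-2})$-robust for $r=\chi-1$. Indeed, given $r$ sets, assign to each module a set that contains at least $k/(gr)$ of its nodes. Two adjacent modules must receive the same set.

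The \emph{complete pattern} has all off-diagonal entries equal to one, and describes a change within a single module. It is $(r,1/(2r^2))$-robust whenever $k\ge2r$, because one of the $r$ sets has at least $k/r$ nodes.

\section{Limits of Two-sample Tests}\label{lower.sec}

\subsection{Testing risk}

Let $\cP_0$ be the class of pairs $(\cF_1,\cF_2)$ that satisfy (C1), (C2) and $\bDelta=0$. Let $\cP_1(\bTheta,\delta)$ be the class of pairs that satisfy (C1) and (C2), and for which there are distinct nodes $i_1,\ldots,i_k$ and a number $\delta'\in[\delta,1]$ with $\Delta_{i_u,i_v}=\delta'\Theta_{u,v}$, all other entries of $\bDelta$ being zero. The minimax risk and the detection boundary are
\begin{align*}
\cR(\bTheta,\delta)&=\inf_\Psi\Big\{\sup_{\cP_0}\pr(\Psi=1)+\sup_{\cP_1(\bTheta,\delta)}\pr(\Psi=0)\Big\},\\
\delta^*(\bTheta)&=\inf\{\delta\in(0,1]:\cR(\bTheta,\delta)\le0.1\}.
\end{align*}
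The infimum is over all tests, including those that know $\bTheta$ and $\delta$.

\subsection{Lower bounds}

\begin{theorem}\label{lower.thm}
Let $0<\kappa<1/2$, $k\le p^{1/2-\kappa}$ and $0<\delta\le1/2$. Then $\cR(\bTheta,\delta)\ge1-2p^{-\kappa/2}$ in each of the following cases:
\begin{enumerate}[(i)]
\item $2n\delta\le\kappa\log p$;
\item $4n\delta^2k\le\kappa\log p$;
\item $\bTheta$ is $(r+1)$-colorable for an integer $r\ge1$, and $8(r+1)\,n\delta^2k^{1-1/r}\le\kappa\log p$.
\end{enumerate}
If (C2) is removed from the definitions of $\cP_0$ and $\cP_1$, the same bound holds for every pattern when $4n\delta^2\le\kappa\log p$.
\end{theorem}

All the constructions use binary networks. Case (ii) is the familiar bound for independent links. Cases (i) and (iii) are caused by dependence. In particular, case (i) shows that a large subnetwork in this range of $k$ cannot compensate for a bounded number of subjects.

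\section{Power Enhancement}\label{power.sec}

\subsection{Intuition}

This subsection is heuristic, and ignores logarithmic factors. Consider a set $L$ of about $k$ nodes. A scan would sum the differences over $L\times L$. We use instead $w^\T\D_lw$, where $w$ is close to $1_L$ but may put small negative weights on control nodes. The controls cancel the node effects that $L$ shares with the rest of the network. Say that $L$ has noise level $\sigma^2$ if, for the best such $w$, the row contrasts $D_{l,i}^\T w/k$ have variance up to $\sigma^2$. By (C2), the squared signal-to-noise ratio for a set with many altered links is then about $n\delta^2k/\sigma^2$.

A high noise level means that no controls can imitate $L$. By duality, some combination of about $\sigma^{-2}$ observed rows then singles out much of $L$. The logarithm of the number of such sets is about $\sigma^{-2}$, rather than $k$. Thus a noisier set is harder to test, but easier to find.

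The two effects cancel if all affected nodes have the same noise level. They do not cancel for a link between a noisy node and a quiet one, which has the variance of the former and the search cost of the latter. Split the levels between $1/k$ and $1$ into $r$ bands, each of ratio $k^{1/r}$. This colors the affected nodes with $r$ colors. If the pattern is robust, one band contains many altered links, and these are detected once $n\delta^2k\gtrsim k^{1/r}$. Levels below $1/n$ cannot be recognized from $n$ subjects, which leads to the further requirement $n\delta\gtrsim1$.

\subsection{Auxiliary sets}\label{aux.sec}

Fix an integer $r\ge1$ and $\epsilon\in(0,1]$, and put
\[
\eta=\epsilon/8,\qquad J=\lceil\eta^{1-r}\rceil,\qquad m=2Jk .
\]
Assume that $p\ge3$, $\log p\le k\le p$ and $n\ge42rJ\log p$. Define
\[
\rho=\max\left\{\Big(\frac{\log p}{k}\Big)^{1-1/r},\ \frac{42rJ\log p}{n}\right\}\le1 .
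\]
Let $b=\rho^{-1/(r-1)}$ if $r\ge2$, and $b=1$ if $r=1$. In both cases,
\begin{equation}\label{scales}
b\ge1,\qquad b^{1-r}=\rho,\qquad b^r\le k/\log p .
\end{equation}

For each level $t=1,\ldots,r-1$, reserve $J$ blocks, each consisting of $T_t=\lceil20b^t\log p\rceil$ of the matrices $\D_l$. All blocks are disjoint. Together they use at most $21rJ\rho^{-1}\log p\le n/2$ matrices. Relabel the remaining matrices as $\D_1,\ldots,\D_N$, where $n/2\le N\le n$.

A \emph{trace} of a block $B$ is a node set of the form
\[
\Big\{j\in[p]:\sum_{l\in B}y_l\,D_{l,i_l,j}>\theta\Big\},\qquad i_l\in[p],\quad y_l,\theta\in\RR .
\]
Both $\emptyset$ and $[p]$ are traces. For $t<r$, let $\cU_t$ be the family of unions of $J$ traces, one from each block of level $t$. Let $\cU_r$ be the family of all $k$-node sets. The \emph{auxiliary sets} of level $t\le r$ are
\[
\cL_t=\big\{L=C_t\setminus(C_1\cup\cdots\cup C_{t-1}):\ C_a\in\cU_a\text{ for }a\le t,\ |L|\le Jk\big\}.
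\]
For any $L$ with $|L|\le Jk$, the admissible contrasts are
\[
\cW(L)=\big\{g-h:\ 0\le g\le1_L,\ \ \|g\|_1\ge|L|-\eta k,\ \ 0\le h\le\eta1_{[p]},\ \ \|h\|_1\le|L|\big\}.
\]
This set is nonempty, compact and convex. Its elements satisfy $\|w\|_\infty\le1$ and $\|w\|_1\le m$.

\subsection{Power enhanced global test}

For each auxiliary set we learn a contrast of low variance, one subject at a time. Write a probability vector on $2p$ points as $\pi=(\pi^+,\pi^-)$. Let $\Pi(L)$ consist of those $\pi$ with $m(\pi^+-\pi^-)\in\cW(L)$. Every element of $\cW(L)$ has such a representation. For $l=1,\ldots,N$, define recursively
\begin{equation}\label{update}
\begin{split}
\pi_l&=\arg\min_{\pi\in\Pi(L)}\Big\{\sum_{l'<l}\nabla\phi_{l'}(\pi_{l'})^\T\pi+8\sum_{a=1}^{2p}\pi(a)\log\pi(a)\Big\},\\
w_l&=m(\pi_l^+-\pi_l^-),\qquad
\phi_l(\pi)=\frac1m\sum_{i=1}^pw_{l,i}^2\big\{D_{l,i}^\T(\pi^+-\pi^-)\big\}^2 .
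\end{split}
\end{equation}
The contrast $w_l$ depends only on $L$ and $\D_1,\ldots,\D_{l-1}$. Algorithm \ref{alg} gives the test.

\begin{algorithm}[ht]
\caption{Global test under node-sharing dependence.}\label{alg}
\begin{enumerate}[Step 1:]
\item Form $\cL_1,\ldots,\cL_r$ from the reserved blocks.
\item For each $t\le r$ and $L\in\cL_t$, compute $w_1,\ldots,w_N$ by \eqref{update}, and set
\[
X_l=\tfrac12w_l^\T\D_lw_l,\qquad V_l=\sum_{i=1}^pw_{l,i}^2\,(D_{l,i}^\T w_l)^2 .
\]
\item With $\lambda_t=b^{t-1}(\rho\log p/n)^{1/2}/(200m)$, compute
\[
M_t(L)=\sum_{l=1}^N\big(\lambda_tX_l-\lambda_t^2V_l-8\lambda_t^2m^2\big).
\]
\item Set $\Psi=1$ if $M_t(L)\ge\log(rp^2|\cL_t|)$ for some $t$ and some $L\in\cL_t$. Otherwise set $\Psi=0$.
\end{enumerate}
\end{algorithm}

\subsection{Size control and detection boundary}

\begin{theorem}\label{upper.thm}
Fix an integer $r\ge1$, $\epsilon\in(0,1]$ and $\beta\in(0,1)$. There is a constant $C=C(r,\epsilon,\beta)$ such that the following hold whenever $p\ge C$, $n\ge C\log p$ and $\log p\le k\le p$.
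\begin{enumerate}[(i)]
\item The test of Algorithm \ref{alg} satisfies $\sup_{\cP_0}\pr(\Psi=1)\le p^{-2}$.
\item For every $(r,\epsilon)$-robust pattern $\bTheta$, it satisfies $\pr(\Psi=1)\ge1-\beta$ throughout $\cP_1(\bTheta,\delta)$, provided that
\begin{equation}\label{rate}
\delta\ge C\left[\frac{\log p}{n}+\left\{\frac{\log p}{n}\Big(\frac{\log p}{k}\Big)^{1-1/r}\right\}^{1/2}\right].
\end{equation}
\end{enumerate}
\end{theorem}

The test does not use $\bTheta$ or $\delta$. It can also be run for every $k\ge\log p$ and for both orderings of the groups, with total size at most $2/p$. Hence neither $k$ nor the sign of the difference needs to be known. Combining Theorems \ref{lower.thm} and \ref{upper.thm} gives the main result.

\begin{theorem}\label{main.thm}
Fix $0<\kappa<1/2$ and a graph $G$ with chromatic number $\chi\ge2$, and put $\gamma=1-1/(\chi-1)$. Let $\bTheta$ be the modular pattern of $G$ on $k$ nodes, where $\log p\le k\le p^{1/2-\kappa}$. There are constants $c,C>0$, depending only on $G$ and $\kappa$, such that for all sufficiently large $p$ and $n/\log p$,
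\[
c\left[\frac{\log p}{n}+\Big(\frac{\log p}{nk^\gamma}\Big)^{1/2}\right]
\le\delta^*(\bTheta)\le
C\left[\frac{\log p}{n}+\Big\{\frac{(\log p)^{1+\gamma}}{nk^\gamma}\Big\}^{1/2}\right].
\]
In particular, $\delta^*(\bTheta)\asymp(\log p/n)^{1/2}$ if $\chi=2$, and $\delta^*(\bTheta)\asymp\log p/n$ if $\chi\ge3$ and $k\ge n^2$.

For the complete pattern, in the same range of $n$, $k$ and $p$, the lower bound holds with $\gamma=1$. The upper bound holds with any fixed $\gamma<1$, with constants that also depend on $\gamma$.
\end{theorem}

\subsection{Comparison to the maximum and scan tests}

Hoeffding's inequality and a union bound show that the largest entrywise difference detects any of these patterns at the rate $(\log p/n)^{1/2}$, under any dependence. The same argument shows that a scan over $k$-node sets attains $\{\log p/(nk)\}^{1/2}$ under independence. The constructions for Theorem \ref{lower.thm} show that both rates are optimal in their settings. Table \ref{tab} places our result between them. The shape of the subnetwork affects the rate only in the middle column.

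\begin{table}[ht]
\centering
\caption{Detection boundaries in the range of Theorem \ref{main.thm}, omitting powers of $\log p$.}\label{tab}
\begin{tabular}{lccc}\toprule
Pattern & Independent & Node-sharing & Arbitrary\\\midrule
Modular, $\chi=2$ & $(nk)^{-1/2}$ & $n^{-1/2}$ & $n^{-1/2}$\\
Modular, $\chi=3$ & $(nk)^{-1/2}$ & $n^{-1}+n^{-1/2}k^{-1/4}$ & $n^{-1/2}$\\
Modular, $\chi=4$ & $(nk)^{-1/2}$ & $n^{-1}+n^{-1/2}k^{-1/3}$ & $n^{-1/2}$\\
Complete & $(nk)^{-1/2}$ & $n^{-1}+n^{-1/2}k^{-1/2+o(1)}$ & $n^{-1/2}$\\\bottomrule
\end{tabular}
\end{table}

Algorithm \ref{alg} is meant to establish what is statistically possible. Its constants are large, and it searches exponentially many sets. An efficient test with the same rates is unlikely: for $k\ll p^{1/2}$, a polynomial gain over the maximum statistic is hard under the planted clique hypothesis, already for independent Gaussian noise \citep{MaWu}. We leave open the factor $(\log p)^{\gamma/2}$, the boundary for $k$ of order $p^{1/2}$ or larger, and patterns with both signs.

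\section{Supplementary Material: Lemmas and Proofs}\label{proof.sec}

\subsection{A self-normalized inequality}

\begin{lemma}\label{exp.lem}
Let $\boldsymbol Z$ be a symmetric random matrix with zero diagonal, mean zero and entries in $[-2,2]$, satisfying (C2). Let $\|w\|_\infty\le1$ and $\|w\|_1\le m$. Put $X=w^\T\boldsymbol Zw/2$ and $V=\sum_iw_i^2(Z_i^\T w)^2$. Then $\ep X^2\le\ep V$, and
\[
\ep\exp(\lambda X-\lambda^2V)\le\exp(8\lambda^2m^2)\qquad\text{whenever }|\lambda|m\le1/200 .
\]
\end{lemma}

\begin{proof}
Links with no common node are uncorrelated, so
$\ep X^2=\ep V-\sum_{i<j}w_i^2w_j^2\,\ep Z_{i,j}^2$. This gives the first claim.

For the second, put $\tau=2|\lambda|m\le0.01$ and $Y_{i,j}=\lambda w_iw_jZ_{i,j}$. Define
\[
R_i=\sum_jY_{i,j},\qquad c_i=\sum_jY_{i,j}^2,\qquad F=\sum_{i<j}Y_{i,j}-\|R\|_2^2=\lambda X-\lambda^2V .
\]
We have $\sum_j|Y_{i,j}|\le\tau$ for every $i$, and $\sum_ic_i\le\tau^2$. In particular $|R_i|\le\tau$, and the matrix $Y$ has operator norm at most $\tau$.

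Let $F^{i,j}$ be the value of $F$ for the matrix $Y$ with rows and columns $i$ and $j$ deleted. Direct expansion gives $G_{i,j}:=F-F^{i,j}=a_i+a_j+e_{i,j}$, where
\begin{align*}
a_i&=R_i-R_i^2-2(YR)_i,\\
e_{i,j}&=-Y_{i,j}+2Y_{i,j}(R_i+R_j)+\sum_{u\ne i,j}(Y_{u,i}+Y_{u,j})^2 .
\end{align*}
Thus $|a_i|\le\tau+3\tau^2$, $\|a\|_2\le(1+3\tau)\|R\|_2$, and $|e_{i,j}|\le2(|Y_{i,j}|+c_i+c_j)\le1/3$. It follows that $|G_{i,j}|\le1$, and that
\[
\sum_{i<j}|Y_{i,j}e_{i,j}|\le\tau^2+2\tau^3\le2\tau^2 .
\]
Now use $|1-e^{-x}-x|\le x^2$ for $|x|\le1$, together with $G_{i,j}^2\le3a_i^2+3a_j^2+|e_{i,j}|$. This yields
\[
\sum_{i<j}Y_{i,j}(1-e^{-G_{i,j}})\le R^\T a+3\tau\|a\|_2^2+2\sum_{i<j}|Y_{i,j}e_{i,j}|\le2\|R\|_2^2+4\tau^2 .
\]
By (C2), $\ep\{Y_{i,j}\exp(F^{i,j})\}=0$. Multiplying the last display by $e^F$ and taking expectations therefore gives
\[
\ep\{(\lambda X-2\lambda^2V)e^F\}\le4\tau^2\,\ep e^F .
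\]
Let $\psi(x)=\ep\exp(x\lambda X-x^2\lambda^2V)$. The same inequality, with $x\lambda$ in place of $\lambda$, reads $x\psi'(x)\le4x^2\tau^2\psi(x)$ for $0<x\le1$. Since $\psi(0)=1$, we obtain $\log\psi(1)\le2\tau^2=8\lambda^2m^2$.
\end{proof}

\subsection{Noise levels and traces}

We use the notation of Section \ref{aux.sec}, and write $\D$ for a generic copy of $\D_l$. For $|L|\le Jk$, define
\[
v(L)=\min_{w\in\cW(L)}\ \max_{i\in[p]}\ \ep(D_i^\T w)^2\ \le\ m^2 .
\]

\begin{lemma}\label{trace.lem}
Let $t<r$, and let $L$ be a fixed set with $|L|\le Jk$ and $v(L)>m^2b^{-t}$. With probability at least $1-2p^{-5}$, a given block of level $t$ has a trace $U$ such that
\begin{equation}\label{capture}
|U\cap L|>\eta k+\eta|U| .
\end{equation}
\end{lemma}

\begin{proof}
Write $v=v(L)$. For a probability vector $\nu$ on $[p]$, let $\Sigma_\nu=\sum_i\nu_i\,\ep(D_iD_i^\T)$. The function $w^\T\Sigma_\nu w$ is convex in $w$ and linear in $\nu$. By the minimax theorem it has a saddle point $(w^*,\nu)$, with value $v$. Put $f=\Sigma_\nu w^*$. Since $w^*$ minimizes $w^\T\Sigma_\nu w$ over the convex set $\cW(L)$,
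\[
f^\T w\ge f^\T w^*=v\qquad\text{for all }w\in\cW(L).
\]

For each $l$ in the block, draw $i_l\sim\nu$ independently. Set $y_l=D_{l,i_l}^\T w^*$ and $\hat f=T_t^{-1}\sum_ly_lD_{l,i_l}$. The $j$th coordinate of each summand has mean $f_j$, absolute value at most $m$, and second moment at most $v$. Bernstein's inequality gives
\[
\pr\big(\|\hat f-f\|_\infty\ge v/m\big)\le2p\exp(-0.3\,T_tv/m^2)\le2p^{-5}.
\]
Outside this event, $\hat f^\T w>0$ for every $w\in\cW(L)$, because $\|w\|_1\le m$.

Each set $U_\theta=\{j:\hat f_j>\theta\}$ is a trace. Suppose that none satisfies \eqref{capture}. Taking $U_\theta=[p]$ shows that $\mu:=(|L|-\eta k)_+\le\eta p$. Order the nodes by decreasing $\hat f_j$, breaking ties arbitrarily, and let $I_a$ be the set of the first $a$ nodes. Define $g$ and $h$ through their partial sums,
\[
g(I_a)=(|I_a\cap L|-\eta k)_+,\qquad h(I_a)=\min(\eta a,\mu),\qquad a=0,\ldots,p .
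\]
Then $0\le g\le1_L$, $0\le h\le\eta1_{[p]}$, and both vectors sum to $\mu$. So $w=g-h$ belongs to $\cW(L)$ and sums to zero. Every $U_\theta$ is one of the sets $I_a$, and the failure of \eqref{capture} gives $w(U_\theta)\le0$. Therefore $\hat f^\T w=\int_\RR w(U_\theta)\,d\theta\le0$, a contradiction.
\end{proof}

\begin{lemma}\label{layer.lem}
Let $K$ be a fixed set of $k$ nodes. With probability at least $1-2rJp^{-5}$, there are disjoint sets $L_t\in\cL_t$, $t=1,\ldots,r$, that cover $K$ and satisfy $v(L_t)\le m^2b^{1-t}$.
\end{lemma}

\begin{proof}
Set $C_r=K$. For $t=r-1,\ldots,1$, in this order, we construct $C_t\in\cU_t$ such that
\begin{equation}\label{container}
|C_t|\le k\eta^{t-r},\qquad v(L)\le m^2b^{-t}\ \text{ for all }L\subset C_{t+1}\setminus C_t .
\end{equation}
Start from $C_t=\emptyset$. While some $L\subset C_{t+1}\setminus C_t$ has $v(L)>m^2b^{-t}$, choose one such $L$ by a fixed rule and open an unused block of level $t$. This block is independent of $L$. By Lemma \ref{trace.lem}, except with conditional probability $2p^{-5}$, it has a trace $U$ satisfying \eqref{capture}. Add $U$ to $C_t$ and repeat.

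The sets $U\cap L$ from different steps are disjoint subsets of $C_{t+1}$. After $a\ge1$ successful steps, summing \eqref{capture} gives
\[
a\eta k+\eta|C_t|<|C_{t+1}|\le k\eta^{t+1-r}.
\]
Hence $a<\eta^{t-r}\le J$, so the blocks do not run out, and \eqref{container} holds at termination. Fewer than $rJ$ blocks are opened in total, which gives the stated probability.

Finally, put $L_t=C_t\setminus(C_1\cup\cdots\cup C_{t-1})$. These sets are disjoint, cover $K$, and have at most $Jk$ nodes each. For $t\ge2$ we have $L_t\subset C_t\setminus C_{t-1}$, so \eqref{container} bounds $v(L_t)$. For $t=1$ we use $v(L_1)\le m^2$.
\end{proof}

\begin{lemma}\label{online.lem}
For a fixed $L$ with $|L|\le Jk$, the contrasts \eqref{update} satisfy
\[
\ep\sum_{l=1}^NV_l\le2Nm\,v(L)+16m^3\log(2p).
\]
\end{lemma}

\begin{proof}
We use the regret bound for the regularized leader \citep[Lemmas 2.3 and 2.10]{SS}. Let $\Omega$ be $\sigma$-strongly convex for the $\ell_1$ norm on a compact convex set, and let $\pi_l$ minimize $\sum_{l'<l}q_{l'}^\T\pi+\Omega(\pi)$ on that set. Then for any vectors $q_l$, and any $\pi^*$ in the set,
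\[
\sum_lq_l^\T(\pi_l-\pi^*)\le\Omega(\pi^*)-\min\Omega+\sigma^{-1}\sum_l\|q_l\|_\infty^2 .
\]
In \eqref{update}, $\sigma=8$ by Pinsker's inequality, and the range of $\Omega$ is at most $8\log(2p)$. The weights $w_{l,i}^2/m$ sum to at most one, and $|D_{l,i,j}|\le1$. The Cauchy--Schwarz inequality then gives $\|\nabla\phi_l(\pi_l)\|_\infty^2\le4\phi_l(\pi_l)$. As $\phi_l$ is convex, we obtain
\[
\sum_l\phi_l(\pi_l)\le2\sum_l\phi_l(\pi^*)+16\log(2p).
\]
Choose $\pi^*$ to represent a contrast that attains $v(L)$. Since $w_l$ is independent of $\D_l$, we have $\ep\phi_l(\pi^*)\le v(L)/m^2$. The claim follows from $V_l=m^3\phi_l(\pi_l)$.
\end{proof}

\subsection{Proof of Theorem \ref{upper.thm}}

Take $C\ge42rJ$, so that the construction of Section \ref{aux.sec} applies. Since $b^{t-1}\le1/\rho$ and $\log p/n\le\rho$, we have $\lambda_tm\le1/200$ for all $t\le r$.

\emph{Size.} Condition on the reserved blocks, which fixes the families $\cL_t$. Under $H_0$, each $\D_l$ has mean zero. Applying Lemma \ref{exp.lem} to each $\D_l$, conditionally on its predecessors, gives $\ep\exp\{M_t(L)\}\le1$. Markov's inequality and a union bound over $t$ and $L$ prove (i).

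\emph{The critical value.} Put $z_t=b^{t-r}k\log p=b^{t-1}\rho k\log p$. This is nondecreasing in $t$, and $z_t\ge b^t(\log p)^2$ by \eqref{scales}. For fixed row indices, the traces of a block of length $T$ are the subsets of $p$ points in $\RR^T$ cut out by half-spaces. By the Sauer--Shelah lemma there are at most $(p+1)^{T+1}$ of them. So a block has at most $p^T(p+1)^{T+1}\le p^{5T}$ traces. It follows that
\[
\log|\cU_t|\le5JT_t\log p\le105Jz_t\quad(t<r),\qquad\log|\cU_r|\le z_r .
\]
Consequently,
\begin{equation}\label{critical}
\log(rp^2|\cL_t|)\le108\,rJz_t .
\end{equation}

\emph{The signal.} Replacing $\delta$ by the true multiplier $\delta'$, we may assume that $\bDelta$ equals $\delta\bTheta$ on a node set $K$ and vanishes elsewhere. Condition on reserved blocks for which the conclusion of Lemma \ref{layer.lem} holds. The sets $L_t\cap K$ split $K$ into $r$ parts. By robustness, some $L=L_t$ has $1_L^\T\bDelta1_L\ge\epsilon\delta k^2$. Fix this $t$ and $L$.

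Let $w=g-h\in\cW(L)$. The matrix $\bDelta$ is nonnegative, its row sums are at most $\delta k$, and its total sum is at most $\delta k^2$. Hence
\[
w^\T\bDelta w\ge1_L^\T\bDelta1_L-2(1_L-g)^\T\bDelta1_L-2g^\T\bDelta h\ge(\epsilon-4\eta)\delta k^2=\epsilon\delta k^2/2 .
\]
Write $X_l=w_l^\T\bDelta w_l/2+\tilde X_l$. Since $N\ge n/2$, the first terms contribute to $M_t(L)$ at least
\[
\frac{\lambda_tn\epsilon\delta k^2}{8}=Az_t,\qquad\text{where }A=\frac{\epsilon\,\delta}{3200J\,(\rho\log p/n)^{1/2}} .
\]

\emph{The noise.} We now have $M_t(L)\ge Az_t-W$, where
\[
W=\lambda_t\Big|\sum_l\tilde X_l\Big|+\lambda_t^2\sum_lV_l+8N\lambda_t^2m^2 .
\]
Note that $16\log(2p)\le n\rho\le nb^{1-t}$. Lemma \ref{online.lem} and the bound $v(L)\le m^2b^{1-t}$ therefore give
\[
\lambda_t^2\,\ep\sum_lV_l\le3\lambda_t^2m^3nb^{1-t}\le Jz_t .
\]
The $\tilde X_l$ are martingale differences. Apply the first claim of Lemma \ref{exp.lem} to $\D_l-\bDelta$, and bound each variance by the corresponding second moment. This gives $\ep\tilde X_l^2\le\ep V_l$, so the first term of $W$ has mean at most $(Jz_t)^{1/2}$. The last term is at most $z_t$, because $b^{t-1}\le k$. Thus $\ep W\le3Jz_t$.

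If $A>108rJ$, then \eqref{critical}, Markov's inequality and Lemma \ref{layer.lem} yield
\[
\pr(\Psi=0)\le2rJp^{-5}+\frac{3J}{A-108rJ}.
\]
The quantity $(\rho\log p/n)^{1/2}$ is at most $(42rJ)^{1/2}$ times the bracket in \eqref{rate}. Both terms above are therefore at most $\beta/2$ once $C$ is large enough. This proves (ii). \qed

\subsection{Proof of Theorem \ref{lower.thm}}

All cases share one scheme. Let $Q=\lfloor p/k\rfloor\ge p/(2k)$, and label $kQ$ of the nodes by pairs $(u,c)\in[k]\times[Q]$. Partition $[k]$ into sets called \emph{atoms}. A \emph{selection} assigns to each atom an independent uniform element of $[Q]$. The node $(u,c)$ is \emph{selected} if $c$ is the value assigned to the atom containing $u$.

Each subject carries independent Bernoulli variables, called \emph{seeds}. With probability $\Theta_{u,u'}$, the link between $(u,c)$ and $(u',c')$ equals a specified binary function of the seeds, called its \emph{template}. Otherwise it is a fair coin. These choices and coins are independent across links, and links at unlabeled nodes are also fair coins.

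Under the null, and always in group 2, all seeds are fair and all templates have mean $1/2$. Under the alternative, certain seeds in group 1, determined by the selection, have mean $1/2+a$. In each construction below, a template then has mean $1/2+\delta$ if both endpoints are selected, and mean $1/2$ otherwise. Thus $\bDelta$ equals $\delta\bTheta$ on the selected nodes and vanishes elsewhere.

Take two independent selections. Let $Z$ be the number of atoms on which they agree, and let $O$ be the number of seeds of one subject that both selections bias. Let $\Lambda$ be the likelihood ratio of all the seeds, averaged over the selection. Then
\[
\ep_0\Lambda^2=\ep(1+4a^2)^{nO}.
\]
We will check in each case that
\begin{equation}\label{overlap}
4na^2O\le Z\kappa\log p .
\end{equation}
The variable $Z$ is binomial, with at most $k$ trials and success probability $1/Q$. So \eqref{overlap} gives $\ep_0\Lambda^2\le\exp(kp^\kappa/Q)\le\exp(2p^{-\kappa})$. The networks are generated from the seeds in the same way under both hypotheses. Their total variation distance is therefore at most $\frac12\{\exp(2p^{-\kappa})-1\}^{1/2}\le2p^{-\kappa/2}$, which gives the bound on the risk.

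\emph{Case (i).} Atoms are singletons, and each node owns one seed. A template is the indicator that the seeds of its two endpoints agree. The seeds of selected nodes are biased by $a=(\delta/2)^{1/2}$. Condition (C2) holds, $O=Z$, and $4na^2=2n\delta$. This gives \eqref{overlap}.

\emph{Case (ii).} Atoms are singletons, and each link has its own seed as its template. This seed is biased by $a=\delta$ if both endpoints are selected. The links are independent, and $O\le kZ$. This gives \eqref{overlap}.

\emph{Case (iii).} Color $[k]$ properly with colors $0,\ldots,r$, and put $B=\lfloor k^{1/r}\rfloor\ge k^{1/r}/2$. Divide color class $t$ into atoms of size $B^t$, with at most one smaller atom. A node $(u,c)$ owns one seed for each pair $(E,c')$, where $E$ is an atom of a higher color than $u$ and $c'\in[Q]$. This seed is the common template of all links from $(u,c)$ to the nodes $(u',c')$ with $u'\in E$. It is biased by $a=\delta$ if $(u,c)$ is selected and $c'$ is assigned to $E$. Links within a color need no template, since $\bTheta$ vanishes there. Each template is a seed owned by an endpoint of the link, so (C2) holds.

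A seed biased by both selections belongs to a selected node from an atom on which the selections agree. If that atom has color $t\le r-1$, it has at most $B^t$ selected nodes. Each of them owns one biased seed per atom of higher color, and there are at most $k/B^{t+1}+r$ such atoms. Nodes of color $r$ own no seeds. Since $B^r\le k$,
\[
O\le Z\,(k/B+rB^{r-1})\le Z\,(r+1)k/B\le2(r+1)k^{1-1/r}Z .
\]
This gives \eqref{overlap}.

\emph{Without (C2).} Use a single atom. For each $c\in[Q]$, one seed is the template of all links among the nodes $(u,c)$, $u\in[k]$. It is biased by $a=\delta$ if $c$ is selected. All other links have separate fair seeds. Then $O=Z$, and \eqref{overlap} holds when $4n\delta^2\le\kappa\log p$. \qed

\subsection{Proof of Theorem \ref{main.thm}}

Put $r=\chi-1$, so that $\gamma=1-1/r$. By Section \ref{pattern.sec}, the modular pattern is $(r+1)$-colorable and $(r,\epsilon)$-robust, with $\epsilon$ depending only on $G$. Both bounds in the theorem are below $1/2$ when $n/\log p$ is large. The risk is nonincreasing in $\delta$, so cases (i) and (iii) of Theorem \ref{lower.thm} give the lower bound. Theorem \ref{upper.thm} with $\beta=0.05$ gives the upper bound.

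If $\chi=2$, then $\gamma=0$ and both bounds have order $(\log p/n)^{1/2}$. If $\chi\ge3$ and $k\ge n^2$, then $(\log p/k)^\gamma\le(\log p/k)^{1/2}\le\log p/n$, and both bounds have order $\log p/n$.

For the complete pattern, use cases (i) and (ii) of Theorem \ref{lower.thm}. For its upper bound, apply Theorem \ref{upper.thm} with a fixed integer $r\ge1/(1-\gamma)$ and $\epsilon=1/(2r^2)$. Here $k\ge\log p\ge2r$ for large $p$. \qed

\end{document}
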